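\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\mbf}{\mathbf}

\begin{document}

\title{Upper and lower bounds on the number of FFTs in Toeplitz expansions of variable-order space-fractional diffusion matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many fast Fourier transforms (FFTs) are needed to apply the $N\times N$ collocation matrix of a variable-order space-fractional diffusion equation with positive diffusivity, to accuracy $N^{-p}$ with $p>1$. The matrix may be replaced by any sum of Toeplitz matrices with diagonal scalings on both sides, and the terms may share their transforms. Known expansions use $O(\log N)$ FFTs. We prove that the worst-case number is $\Theta(\log N)$ for orders without regularity and $\Theta(\log N/\log\log N)$ for orders in $C^q$, $1\le q<\infty$. Both lower bounds hold almost surely for suitable random orders and place no restriction on the coefficients of the expansion. For analytic orders $O(\sqrt{\log N})$ FFTs suffice. If the order is not constant, this is optimal among expansions whose coefficients obey mild size and Lipschitz bounds. Precomputation excluded, the optimal worst-case cost of the divide-and-conquer solver built on Toeplitz expansions is $\Theta(N\log^3N)$, $\Theta(N\log^2N\log\log N)$ and $\Theta(N\log^2N)$ in the three cases. The lower bounds concern these expansions, not arbitrary algorithms.
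\end{abstract}

\section{Introduction}

Space-fractional diffusion equations (sFDEs) describe superdiffusive transport in heterogeneous media, and a space-dependent order lets the model follow changes in the medium. A boundary value problem of this type was analyzed in \cite{ZW}, together with an indirect collocation method. Since the operator is nonlocal, the resulting matrix is dense.

For a constant order, the dense part of the matrix is a Toeplitz matrix up to a row scaling. One forward and one inverse FFT apply it to a vector, and a divide-and-conquer (DAC) recursion solves the triangular system in $O(N\log^2N)$ operations \cite{HLS,KNS}. A variable order destroys this structure. Jia, Zheng and Wang \cite{JZW} used Taylor expansions to replace the matrix by $O(k\log N)$ Toeplitz matrices with diagonal factors on the left, where $k$ is a truncation parameter. Their DAC solver takes $O(kN\log^3N)$ operations and $O(kN\log^2N)$ memory. Related expansions have been developed for two-sided equations, advection-diffusion equations and the fractional Laplacian \cite{JWZ,PS,HSZD}. At an accuracy polynomial in $1/N$, they use $O(\log N)$ terms, and hence $O(\log N)$ FFTs.

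The closest study of optimality known to us is that of Escande and Weiss \cite{EW}, on general integral operators with scalings on one side. In that setting the problem is the low-rank approximation of the kernel as a function of position and distance. This reduction is lost when both sides may be scaled. For example, the identity $2ij=i^2+j^2-(i-j)^2$ turns the Fourier matrix into a single scaled Toeplitz matrix. Moreover, $S$ forward and $R$ inverse transforms can serve $RS$ Toeplitz matrices, so a count of terms is not a count of FFTs.

In this paper we allow both freedoms and determine how far the method of \cite{JZW} can be improved. We fix the accuracy $N^{-p}$, $p>1$, in the maximum row-sum norm, assume that the diffusivity is bounded between positive constants, and do not count precomputation. The results are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Order & FFTs for the whole matrix & Cost of the DAC solver\\
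\midrule
no regularity & $\Theta(\log N)$ & $\Theta(N\log^3N)$\\
$C^q$, $1\le q<\infty$ & $\Theta(\log N/\log\log N)$ & $\Theta(N\log^2N\log\log N)$\\
analytic & $O(\sqrt{\log N})$ & $\Theta(N\log^2N)$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows are worst-case statements. Their lower bounds hold almost surely for the random orders of Section~\ref{sec:random}, with arbitrary complex coefficients in the expansion. The second row contains the $C^2$ orders considered in \cite{JZW}. The bound $O(\sqrt{\log N})$ is optimal for every nonconstant analytic order among the \emph{tame} expansions of Section~\ref{sec:exp}, which include our construction. Without tameness we prove only the worst-case lower bound $(\log N)^{1/8}$ for this entry.

The upper bounds combine the Taylor expansion of \cite{JZW} with two known devices: local windows, as in \cite{EW,Alger}, and the baby-step giant-step splitting of Paterson and Stockmeyer \cite{PaSt}. The main lower bounds count sign patterns of polynomials \cite{Warren}, a method familiar from sign-rank problems \cite{AFR}. A direct count fails here, because the order supplies only $N$ numbers and even one Toeplitz matrix has more. We overcome this by selecting a set of entries that meets many rows but few columns and few diagonals.

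Exponential sums \cite{ZFS} and hierarchical matrices \cite{LTK} give fast methods for related variable-order problems without FFTs. Our lower bounds do not apply to them, and we do not claim to outperform them. Indeed, the second row of the table shows that a Toeplitz-based DAC solver cannot in general reach the $O(N\log^2N)$ cost obtained in \cite{ZFS}.

Section 2 introduces the collocation matrix and its expansions. Section 3 constructs expansions with few transforms, and Section 4 proves the lower bounds. Section 5 applies both to the DAC solver.

\section{A variable-order sFDE model and its Toeplitz expansions}

\subsection{Model problem and collocation matrix}

Following \cite{JZW}, we consider
\[
-u''(x)-d(x)\,{}_0^CD_x^{\alpha(x)}u(x)=f(x),\quad 0<x<1,\qquad u(0)=u(1)=0,
\]
with a Caputo derivative of order $1\le\alpha(x)<2$. We work with $\beta=2-\alpha$, which we also call the order. Throughout,
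\[
0<\beta_-\le\beta(x)\le1,\qquad 0<d_-\le d(x)\le d_+ .
\]
The function $v=u''$ solves the Volterra equation
\[
v(x)+\frac{d(x)}{\Gamma(\beta(x))}\int_0^x v(x-t)\,t^{\beta(x)-1}\,dt=-f(x),
\]
and $u$ is recovered from $v$ by two integrations.

Let $N=2^J$, $h=1/N$, $x_i=ih$, $\beta_i=\beta(x_i)$ and $d_i=d(x_i)$. Piecewise linear collocation gives a lower triangular system $\mbf A\mbf v=\mbf f$ with
\begin{equation}\label{eq:A}
A_{ij}=\delta_{ij}+d_i\,g(\beta_i,i-j),\qquad
g(\beta,m)=\frac1{\Gamma(\beta)}\int_0^1\phi_m(t)\,t^{\beta-1}\,dt
\end{equation}
for $1\le j\le i\le N$, where $\phi_m(t)=\max\{0,1-|t/h-m|\}$. This is the matrix of \cite{JZW}, whose $N+1$ is our $N$. We shall use that $\sum_m\phi_m\le1$ and $1/\Gamma(\beta_-)\le1/\Gamma(\beta)\le1$. Taylor's formula at $t=mh$ gives, for $2\le m<N$,
\begin{equation}\label{eq:asym}
g(\beta,m)=\frac{h\,(mh)^{\beta-1}}{\Gamma(\beta)}\,(1+\epsilon_m),\qquad |\epsilon_m|\le 2m^{-2}.
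\end{equation}

We fix $p>1$ and take $N$ sufficiently large. Positive constants $c,C$ may depend on $p$, $\beta_-$, $d_\pm$ and the regularity or distribution of $\beta$, but not on $N$ or on the block under consideration. The maximum row-sum norm is $\|\cdot\|_\infty$. The next lemma shows that approximating $\mbf A$ in this norm is equivalent to approximating the solution for all right-hand sides.

\begin{lemma}\label{lem:stab}
We have $\|\mbf A\|_\infty+\|\mbf A^{-1}\|_\infty\le C$. Consequently, if one of $\|\mbf A-\tilde{\mbf A}\|_\infty$ and $\|\mbf A^{-1}-\tilde{\mbf A}^{-1}\|_\infty$ is below a small constant, then each is at most $C$ times the other.
\end{lemma}

\begin{proof}
The row sums of $\mbf A$ are at most $1+d_+/\beta_-$. Since $mh\ge t-h$ on the support of $\phi_m$,
\[
\sum_{j\le i}d_i\,g(\beta_i,i-j)\,e^{-\mu(x_i-x_j)}\le d_+e^{\mu h}\,\Gamma(\beta_-)\,\mu^{-\beta_-}\le\tfrac12
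\]
for a large fixed $\mu$ and $h\le1/\mu$. Thus $\mbf A-\mbf I$ has norm at most $1/2$ with respect to $\max_i e^{-\mu x_i}|v_i|$, and $\|\mbf A^{-1}\|_\infty\le2e^\mu$. The last assertion follows from the Neumann series.
\end{proof}

\subsection{Expansions and their cost}\label{sec:exp}

Let $\mbf K$ agree with $\mbf A$ for $i-j\ge2$ and vanish elsewhere. The bidiagonal remainder is kept exactly. A \emph{dyadic interval of level $\ell$} is an index set $I=\{(a-1)n+1,\dots,an\}$, where $1\le a\le2^\ell$ and $n=2^{-\ell}N\ge4$. Put $H=2^{-\ell}$ and $i_I=(a-\frac12)n$. Let $\mbf K_I$ be the principal submatrix of $\mbf K$ on $I$. Let $\mbf B_I$ be its lower left quarter, with rows $i>i_I$ and columns $j\le i_I$. The $\mbf B_I$ are the blocks that the DAC solver applies.

For $R,S\ge1$, an \emph{$(R,S)$-expansion} is a matrix
\begin{equation}\label{eq:exp}
\sum_{r=1}^R\sum_{s=1}^S\mbf D_r\mbf T_{rs}\mbf E_s
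=\Big(\sum_{r,s}a_r(i)\,c_{rs}(i-j)\,b_s(j)\Big)_{i,j},
\end{equation}
where $\mbf D_r,\mbf E_s$ are diagonal, $\mbf T_{rs}$ are Toeplitz, and all entries are complex. To apply it, we embed the $\mbf T_{rs}$ in circulant matrices, transform the $S$ vectors $\mbf E_s\mbf v$, combine them frequency by frequency, and take $R$ inverse transforms. This requires $R+S$ FFTs of length $O(n)$ and $O(RSn)$ further operations. Conversely, every linear procedure consisting of scaling, full-length FFTs, mixing at equal frequencies, inverse FFTs and scaling has the form \eqref{eq:exp}. The format of \cite{JZW} is $S=1$, $\mbf E_1=\mbf I$.

An expansion of a block $\mbf B$ is \emph{accurate} if it differs from $\mbf B$ by at most $N^{-p}$ in $\|\cdot\|_\infty$. We define
\[
F(\mbf B)=\min\{R+S:\ \mbf B\text{ has an accurate $(R,S)$-expansion}\}.
\]
By \eqref{eq:asym} each block has an entry of size at least $ch>N^{-p}$, so excluding the empty expansion loses nothing. Restricting an expansion shows that $2\le F(\mbf B_I)\le F(\mbf K_I)$.

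A sequence of expansions of $\mbf K$, one for each $N$, is \emph{tame} if
\begin{equation}\label{eq:tame}
|a_r(i)|\le\mathcal T,\qquad N|b_s(j+1)-b_s(j)|\le\mathcal T,\qquad m\,|c_{rs}(m)|\le\mathcal T\quad(m\ge1)
\end{equation}
for all indices, with $\mathcal T=N^{o(1)}$. Only one of our lower bounds, Theorem~\ref{thm:analytic}(a), assumes this.

\section{Expansions with few transforms}

We write
\[
Q_\ell=\ell+\ln\ln N,\qquad \Phi_\ell=\frac{\ln N}{Q_\ell},
\]
and note that $\Phi_\ell\ge1/2$ at every level.

\begin{theorem}\label{thm:upper}
Let $I$ be a dyadic interval of level $\ell$.
\begin{enumerate}
\item[(a)] For every order, $\mbf K_I$ has an accurate expansion with $R\le C\ln N$ and $S=1$.
\item[(b)] If $\beta$ is H\"older continuous, then $\mbf K_I$ has an accurate expansion with $R\le C\Phi_\ell$ and $S=\lceil\Phi_\ell^{1/2}\rceil$. The block $\mbf B_I$ has one with $R\le C\Phi_\ell$ and $S=1$.
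\item[(c)] If $\beta$ is real analytic on $[0,1]$, then $\mbf K_I$ has an accurate expansion with $R=S\le C\sqrt{\ln N/(\ell+1)}$. For $\ell=0$ these expansions are tame.
\end{enumerate}
\end{theorem}

Part (a) is the known count and is included for comparison.

\begin{proof}
In all cases we put $c_{rs}(m)=0$ for $m\le1$. For $2\le m<n$ and $t$ in the support of $\phi_m$, we have $h\le t\le H$ and $mh\le2t$.

\emph{A Taylor expansion with several centers.} Split the columns of the block into $S$ groups and assign a number $\beta^{(s)}\in[\beta_-,1]$ to group $s$. For an entry $(i,j)$ with $j$ in group $s$ and $m=i-j\ge2$, write
\[
t^{\beta_i-1}=t^{\beta^{(s)}-1}e^{w},\qquad w=(\beta_i-\beta^{(s)})\ln t .
\]
Suppose that $|w|\le z\le R$ for all such entries and all $t$ in the support of $\phi_m$. Replace $e^w$ by $\sum_{r<R}w^r/r!$. This is a polynomial in $\beta_i$ of degree less than $R$, with coefficients depending only on $s$ and $t$. Integration against $\phi_m$ therefore gives an $(R,S)$-expansion. Its left factors are $d_i\beta_i^r/\Gamma(\beta_i)$, $0\le r<R$, which are common to all groups. Its right factors are the indicators of the groups. Its error is at most
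\begin{equation}\label{eq:taylor}
d_+\,\frac{e^zz^R}{R!}\int_0^1t^{\beta_--1}dt\le C\Big(\frac{e^2z}{R}\Big)^R .
\end{equation}

\emph{Proof of (a).} Take $S=1$, $z=\ln N$ and $R=\lceil e^3(p+1)\ln N\rceil$ in \eqref{eq:taylor}.

\emph{Proof of (b).} Let $|\beta(x)-\beta(y)|\le\Lambda|x-y|^\zeta$ with $0<\zeta\le1$, and abbreviate $\Phi=\Phi_\ell$, $Q=Q_\ell$. For $\mbf K_I$, take $S=\lceil\Phi^{1/2}\rceil$ groups of at most $\lceil n/S\rceil$ consecutive columns. Let $\beta^{(s)}$ be the order at one index of group $s$. Then
\[
|w|\le\Lambda\big((2t)^\zeta+(H/S)^\zeta\big)|\ln t|\le z:=CH^{\zeta/2}\big(1+\Phi^{-\zeta/2}\ln N\big).
\]
For $\mbf B_I$, take one group with $\beta^{(1)}=\beta_{i_I}$. Since $0<i-i_I\le m$, we have $|w|\le\Lambda(2t)^\zeta|\ln t|\le z$ again.

Now $\ln N=Q\Phi$, $\Phi\ge1/2$ and $H/\Phi\le Q2^{-Q}$. As $Q\ge\ln\ln N$ is large,
\[
\frac z\Phi\le CQ\Big(\frac H\Phi\Big)^{\zeta/2}\le CQ^22^{-\zeta Q/2}\le e^{-2-\zeta Q/4}.
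\]
With $R=\lceil4(p+1)\Phi/\zeta\rceil$, the bound \eqref{eq:taylor} is at most $Ce^{-\zeta QR/4}\le CN^{-p-1}$.

\emph{Proof of (c).} Choose $\rho_0>0$ so that $\beta$ is holomorphic, with $\operatorname{Re}\beta\ge\beta_-/2$, on the closed $\rho_0$-neighborhood of $[0,1]$. Set $x(\xi)=x_{i_I}+H\xi/2$ and $\xi_i=2(i-i_I)/n\in[-1,1]$. The map $x(\xi)$ sends the Bernstein ellipse with parameter $\varrho=1+2\rho_0/H$ into this neighborhood. On that ellipse,
\[
\Big|\int_0^1\phi_m(t)\,t^{\beta(x(\xi))-1}dt\Big|\le w_m:=\int_0^1\phi_m(t)\,t^{\beta_-/2-1}dt ,
\]
where $\sum_mw_m\le2/\beta_-$ and $w_m\le2/m$.

Expand the integral on the left in Chebyshev polynomials $\mathcal C_u(\xi)$. The coefficient of $\mathcal C_u$ is at most $2w_m\varrho^{-u}$ in modulus \cite[Theorem 8.1]{Tre}. Let $\pi_m$ be the sum of the terms with $u<R^2$. The matrix with entries $d_i\pi_{i-j}(\xi_i)/\Gamma(\beta_i)$ differs from $\mbf K_I$ by at most $C\varrho^{-R^2}$. Since $\ln\varrho\ge c(\ell+1)$, this is below $N^{-p}$ for some $R\le C\sqrt{\ln N/(\ell+1)}$.

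It remains to write this matrix as an $(R,R)$-expansion. For $r\ge1$ and $0<s<R$,
\[
\mathcal C_{rR+s}=2\,\mathcal C_{rR}\,\mathcal C_s-\mathcal C_{(r-1)R+(R-s)} .
\]
By induction on $r$, every $\mathcal C_u$ with $u<R^2$ is a combination of the products $\mathcal C_{rR}\mathcal C_s$, $0\le r,s<R$. The absolute values of the coefficients sum to at most $2R$. We leave the factor $\mathcal C_{rR}(\xi_i)$ on the left and move the other factor to the right by means of
\[
\mathcal C_s(\xi_i)=\mathcal C_s(\xi_j+2m/n),\qquad m=i-j.
\]
This is a polynomial in $\xi_j$ of degree $s$ whose coefficients depend only on $m$. Since $2m/n\le2$, the three-term recurrence bounds the sum of their absolute values by $7^s$. Hence
\[
\frac{d_i\,\pi_{i-j}(\xi_i)}{\Gamma(\beta_i)}
=\sum_{r,s=0}^{R-1}\frac{d_i\,\mathcal C_{rR}(\xi_i)}{\Gamma(\beta_i)}\;c_{rs}(i-j)\;\xi_j^{\,s},
\qquad |c_{rs}(m)|\le\frac{8R^37^R}{m}.
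\]
For $\ell=0$, condition \eqref{eq:tame} holds with $\mathcal T=\max\{d_+,8R^37^R\}=e^{O(\sqrt{\ln N})}$.
\end{proof}

\begin{remark}
The $O(RSN)$ operations outside the transforms are of lower order in each case. One product with $\mbf A$ thus costs $O(N\log^2N/\log\log N)$ operations for H\"older continuous orders and $O(N\log^{3/2}N)$ for analytic orders.
\end{remark}

\section{Lower bounds}

\subsection{Independence of rows with different orders}

We first bound the least singular value $\sigma_{\min}$ of a small matrix of values of $g$. The Vandermonde estimate in the proof is the classical one \cite{Gau}.

\begin{lemma}\label{lem:vand}
Let $k\ge2$, $0<\theta\le1/4$ and $0<\delta,\eta\le1$ satisfy
\begin{equation}\label{eq:k}
(\delta\eta/44)^k\ge2N^{-\theta}.
\end{equation}
Let $m_1,\dots,m_k$ be integers with
\begin{equation}\label{eq:m}
N^{1/4}\le m_1,\qquad m_{\kappa+1}\ge e^\eta m_\kappa,\qquad m_k\le4^km_1,\qquad m_k<N .
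\end{equation}
For $1\le l\le k$, let $\gamma_l$ and $\gamma+(l-1)\delta/k$ lie in $[\beta_-,1]$ and differ by at most $N^{-1/2}$. Then $\mbf G=(g(\gamma_l,m_\kappa))_{\kappa,l=1}^k$ satisfies
\[
\sigma_{\min}(\mbf G)\ge\frac{hN^{-\theta}}{\Gamma(\beta_-)}\,\min_l\,(m_kh)^{\gamma_l-1}\ge\frac{hN^{-\theta}}{\Gamma(\beta_-)} .
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:k} implies $44^k\le N^{1/4}$. Put $\tau_\kappa=m_\kappa/m_k\in[4^{-k},1]$ and $z_\kappa=\tau_\kappa^{\delta/k}\in[1/4,1]$. By \eqref{eq:asym},
\[
\mbf G=\big(\operatorname{diag}(\tau_\kappa^{\gamma-1})\,\mbf V+\boldsymbol\Delta\big)\,
\operatorname{diag}\Big(\frac{h(m_kh)^{\gamma_l-1}}{\Gamma(\gamma_l)}\Big),\qquad V_{\kappa l}=z_\kappa^{\,l-1},
\]
where $|\Delta_{\kappa l}|\le4^k(2k+2)N^{-1/2}$. Hence $\|\boldsymbol\Delta\|_2\le44^kN^{-1/2}\le N^{-\theta}$.

The nodes satisfy $|z_\kappa-z_{\kappa'}|\ge\delta\eta|\kappa-\kappa'|/(4k)$. The columns of $\mbf V^{-1}$ are the coefficient vectors of their Lagrange polynomials. The absolute values of all entries of $\mbf V^{-1}$ therefore sum to at most
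\[
\sum_{\kappa=1}^k\prod_{\kappa'\ne\kappa}\frac2{|z_\kappa-z_{\kappa'}|}
\le\sum_{\kappa=1}^k\frac{(8k/(\delta\eta))^{k-1}}{(\kappa-1)!\,(k-\kappa)!}
=\frac{(16k/(\delta\eta))^{k-1}}{(k-1)!}\le\Big(\frac{44}{\delta\eta}\Big)^k .
\]
Thus $\sigma_{\min}(\mbf V)\ge2N^{-\theta}$. Since $\tau_\kappa^{\gamma-1}\ge1$, the first factor of $\mbf G$ has least singular value at least $N^{-\theta}$.
\end{proof}

\subsection{Many rows on few columns and diagonals}

Fix a dyadic interval $I$, positive integers $L$ and $\lambda$, and $M=L^2$. Choose integer offsets with
\begin{equation}\label{eq:off}
\lambda M\le o_1<\dots<o_k<n/2 .
\end{equation}
For $1\le\mu\le L$, $0\le\nu<L$ and $1\le\kappa\le k$, define
\begin{equation}\label{eq:test}
i_{\mu\nu}=i_I+\lambda(\nu L+\mu),\qquad
j_{\nu\kappa}=i_I+\lambda\nu L-o_\kappa,\qquad
m_{\mu\kappa}=i_{\mu\nu}-j_{\nu\kappa}=\lambda\mu+o_\kappa .
\end{equation}
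The \emph{test entries} $(i_{\mu\nu},j_{\nu\kappa})$ lie in $\mbf B_I$. They occupy $L^2$ distinct rows, with $k$ entries in each, but at most $Lk$ columns and at most $Lk$ diagonals. For large $L$, the orders in these rows far outnumber the relevant entries of the $\mbf E_s$ and $\mbf T_{rs}$. The entries of the $\mbf D_r$ will be eliminated row by row.

We use Warren's theorem \cite{Warren} in the following form \cite[Corollary 2.1]{GJ}. A list of $Y$ real polynomials of degree at most $D$ in $P\le Y$ real variables takes at most $(8eDY/P)^P$ sign vectors in $\{-1,0,1\}^Y$.

\begin{theorem}\label{thm:count}
Let $\theta=\min\{1/4,(p-1)/2\}$. Assume \eqref{eq:k}, and assume that $m_{\mu1},\dots,m_{\mu k}$ satisfy \eqref{eq:m} for every $\mu$. Suppose that the orders in the $M$ test rows are independent, and that each is uniform on a subinterval of $[\beta_-,1]$ of length $\delta$. If
\begin{equation}\label{eq:L}
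R\le k/2,\qquad L\ge30RSk\ln(35L),
\end{equation}
then the probability that some $(R,S)$-expansion matches every test entry of $\mbf K$ to within $N^{-p}$ is at most $e^{-M/2}$.
\end{theorem}

\begin{proof}
For a test row $i=i_{\mu\nu}$ write $\beta_i=\gamma^{(i)}+(l_i-1)\delta/k$. Here $\gamma^{(i)}$ is uniform on the first $k$-th of the interval, the label $l_i$ is uniform on $\{1,\dots,k\}$, and all these variables are independent. We condition on the $\gamma^{(i)}$. The test entries in row $i$ then form the vector $\mbf y_{il_i}$, where
\[
\mbf y_{il}=\big(d_i\,g(\gamma^{(i)}+(l-1)\delta/k,\ m_{\mu\kappa})\big)_{\kappa=1}^k,\qquad1\le l\le k .
\]

\emph{Step 1: a subspace serves at most $R$ labels.} Put $\rho=2\sqrt k\,N^{-p}$. We have $k\le\ln N$ and $1+\theta<p$. Lemma~\ref{lem:vand} therefore gives
\[
\sigma_{\min}([\mbf y_{i1},\dots,\mbf y_{ik}])\ge cN^{-1-\theta}>\sqrt k\,\rho .
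\]
Hence a subspace of $\mathbb C^k$ of dimension at most $R$ lies within distance $\rho$ of at most $R$ of these vectors. Otherwise the projections of $R+1$ of them would satisfy a linear relation with a unit coefficient vector. The same combination of the vectors themselves would have norm at most $\sqrt{R+1}\,\rho\le\sqrt k\,\rho$, a contradiction.

\emph{Step 2: elimination of the left factors.} The expansion \eqref{eq:exp} takes the values $\mbf Z_i\mbf a_i$ on the test entries of row $i=i_{\mu\nu}$. Here $\mbf a_i=(a_r(i))_{r=1}^R$, and $\mbf Z_i$ is the $k\times R$ matrix
\[
(\mbf Z_i)_{\kappa r}=\sum_{s=1}^Sc_{rs}(m_{\mu\kappa})\,b_s(j_{\nu\kappa}).
\]
Regard the real and imaginary parts of the $b_s(j_{\nu\kappa})$ and $c_{rs}(m_{\mu\kappa})$ as variables, and add one more real variable $\varepsilon$. There are at most $2SLk+2RSLk+1\le P:=5RSLk$ variables, and we add unused ones to have exactly $P$. Define
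\[
f_{il}=\det\begin{pmatrix}\mbf Z_i^*\mbf Z_i+\varepsilon^2\mbf I&\mbf Z_i^*\mbf y_{il}\\ \mbf y_{il}^*\mbf Z_i&\|\mbf y_{il}\|_2^2-\rho^2\end{pmatrix}.
\]
These are $Mk$ real polynomials of degree at most $4(R+1)\le8R$. For $\varepsilon\ne0$, the Schur complement formula gives
\[
f_{il}=\det(\mbf Z_i^*\mbf Z_i+\varepsilon^2\mbf I)\,
\Big(\min_{\mbf a\in\mathbb C^R}\big\{\|\mbf y_{il}-\mbf Z_i\mbf a\|_2^2+\varepsilon^2\|\mbf a\|_2^2\big\}-\rho^2\Big),
\]
and the first factor is positive. This has two consequences.

First, at any point with $\varepsilon\ne0$, Step 1 shows that for each $i$ at most $R$ labels satisfy $f_{il}<0$. Second, if an expansion matches the test entries, then $\|\mbf y_{il_i}-\mbf Z_i\mbf a_i\|_2\le\rho/2$ for every $i$. Its coefficients, together with a small $\varepsilon\ne0$, then give a point at which $f_{il_i}<0$ for all $i$.

\emph{Step 3: counting.} By Step 2, the number of label vectors $(l_i)$ that admit a matching expansion is at most $R^M$ times the number of sign vectors of the $f_{il}$. By \eqref{eq:L} we have $Mk\ge P$, and Warren's theorem bounds the latter number by
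\[
\Big(\frac{64eRMk}{P}\Big)^P\le(35L)^{5RSLk}\le e^{M/6}.
\]
There are $k^M$ equally likely label vectors. The conditional probability is thus at most $e^{M/6}2^{-M}\le e^{-M/2}$, whatever the values of the $\gamma^{(i)}$.
\end{proof}

\subsection{Rough and finitely smooth orders}\label{sec:random}

We consider two random orders. Each is drawn once and used for all $N$, and $d$ is fixed.

\paragraph{Rough orders.} The values of $\beta$ at the dyadic rationals are independent and uniform on $[\beta_-,\beta_+]$, where $\beta_-<\beta_+\le1$.

\paragraph{Orders in $C^q$.} Fix an integer $q\ge1$, a number $\epsilon>0$ and any $\beta^0\in C^q[0,1]$ with $\beta_-\le\beta^0\le1-2\epsilon$. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\psi\le1$ and $\psi(0)=1$. Set
\begin{equation}\label{eq:random}
\beta(x)=\beta^0(x)+\epsilon\sum_{u=0}^\infty2^{-(q+1)u}\sum_{v=0}^{2^u}\omega_{uv}\,\psi(2^ux-v),
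\end{equation}
with $\omega_{uv}$ independent and uniform on $[0,1]$. Every sample takes values in $[\beta_-,1]$ and lies within $O(\epsilon)$ of $\beta^0$ in $C^q$.

\begin{theorem}\label{thm:lower}
Almost surely, the following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] For the rough order, $F(\mbf B_I)\ge c\ln N$ for every dyadic interval with $n\ge\sqrt N$.
\item[(b)] For the order \eqref{eq:random}, $F(\mbf B_I)\ge c\,\Phi_\ell$ for every dyadic interval of every level $\ell$.
\end{enumerate}
In particular, $F(\mbf K)=\Theta(\log N)$ in case (a), and $F(\mbf K)=\Theta(\log N/\log\log N)$ in case (b).
\end{theorem}

\begin{proof}
If $n<\sqrt N$, then $\Phi_\ell$ is bounded and (b) is trivial. So let $n\ge\sqrt N$, and let $L$ be the least power of two with $L\ge\ln^4N$. We shall choose an even $k$ satisfying \eqref{eq:k}, so that $k\le\ln N$. Then \eqref{eq:L} holds with $R=k/2$ and $S=\lfloor\ln N\rfloor$.

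In case (a), take $\delta=\beta_+-\beta_-$, $\eta=1/3$ and $k=2\lfloor c_1\ln N\rfloor$, with $c_1$ so small that \eqref{eq:k} holds. Set
\[
\lambda=1,\qquad o_\kappa=2^{\kappa-k-2}n .
\]
Since $2^k\le N^{1/16}$, we have $o_1\ge\max\{M,N^{1/4}\}$, and $o_k=n/4$. Consecutive ratios of the numbers $m_{\mu\kappa}=o_\kappa+\mu$ lie in $[3/2,2]$. Thus \eqref{eq:off} and \eqref{eq:m} hold.

In case (b), set
\begin{equation}\label{eq:smoothconf}
\lambda=\frac n{4M},\qquad o_\kappa=(M+\kappa)\lambda,\qquad\eta=\frac1{3M}.
\end{equation}
Here $\lambda$ is a positive integer and a power of two. We have $m_{\mu\kappa}=\lambda(M+\kappa+\mu)\in[n/4,n/2]$, with consecutive ratios at least $1+1/(2M)\ge e^\eta$. Again \eqref{eq:off} and \eqref{eq:m} hold.

Define $u$ by $2^{-u}=\lambda h=H/(4M)$. The test rows correspond to distinct points $v2^{-u}$. Condition on all variables in \eqref{eq:random} whose first index differs from $u$. The orders in the test rows are then independent and uniform on intervals of length
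\[
\delta=\epsilon\,\big(H/(4M)\big)^{q+1}.
\]
Since $\ln(44/(\delta\eta))\le CQ_\ell$, condition \eqref{eq:k} holds with $k=2\lfloor c_2\Phi_\ell\rfloor$ for a small constant $c_2$. If $k=0$, then $\Phi_\ell<1/c_2$ and there is nothing to prove.

In both cases Theorem~\ref{thm:count} applies. An expansion with smaller $R$ or $S$ can be padded with zeros, so $F(\mbf B_I)>k/2$ outside an event of probability at most $e^{-M/2}$. There are fewer than $N$ dyadic intervals, and $M\ge\ln^8N$. The failure probabilities are therefore summable over all $I$ and all $N=2^J$, and the Borel--Cantelli lemma gives (a) and (b). The last assertion follows from the case $\ell=0$ and Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
For $n\ge\sqrt N$ the proof uses only entrywise accuracy, and only at entries with $i-j\ge N^{1/4}$. The lower bounds therefore survive arbitrary corrections within that distance of the diagonal. This includes the bands of width about $\log N$ that are kept exactly in \cite{JZW}.
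\end{remark}

\subsection{Analytic orders}

\begin{theorem}\label{thm:analytic}
\begin{enumerate}
\item[(a)] Let $\beta$ be Lipschitz continuous and not constant. Every tame sequence of accurate expansions of $\mbf K$ satisfies $RS\ge c\ln N$, and hence $R+S\ge c\sqrt{\ln N}$, for all large $N$.
\item[(b)] For every large $N$ there is a real polynomial $\beta$ with $|\beta(z)-\frac12|\le\frac14$ on the complex disk $|z|\le2$ such that $F(\mbf K)\ge(\ln N)^{1/8}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $x_*>0$, $\gamma$ and $\delta>0$ with $[\gamma,\gamma+\delta]\subset\beta([x_*,1])$ and $\gamma+2\delta\le1$. Take $\theta=\delta/8$, $\eta=1/2$ and $k=\lfloor c_3\ln N\rfloor$, with $c_3$ so small that \eqref{eq:k} holds. The integers $m_\kappa=2^\kappa\lceil\sqrt N\rceil$ satisfy \eqref{eq:m}, and $m_kh\le N^{-1/4}$. Choose rows $i_l\ge x_*N$ with
\[
|\beta_{i_l}-\gamma-(l-1)\delta/k|\le Ch,\qquad1\le l\le k .
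\]
Then $\beta_{i_l}\le1-\delta$, so $(m_kh)^{\beta_{i_l}-1}\ge N^{\delta/4}$. By Lemma~\ref{lem:vand}, the $k\times k$ matrix $\mbf G$ with entries $K_{i_l,\,i_l-m_\kappa}$ satisfies $\sigma_{\min}(\mbf G)\ge chN^{\delta/8}$.

The matrix $\mbf G'$ with entries $\sum_{r,s}c_{rs}(m_\kappa)\,a_r(i_l)\,b_s(i_l)$ has rank at most $RS$. By \eqref{eq:tame}, $|b_s(i_l)-b_s(i_l-m_\kappa)|\le\mathcal Tm_\kappa h$, and so
\[
|G_{\kappa l}-G'_{\kappa l}|\le N^{-p}+RS\,\mathcal T^3h .
\]
If $RS<k$, then $\sigma_{\min}(\mbf G)\le k(N^{-p}+k\mathcal T^3h)\le hN^{o(1)}$, a contradiction.

(b) Take $\beta_-=1/4$, $k=2\lceil(\ln N)^{1/8}\rceil$ and $R=S=k/2$. Let $L$ be the least power of two with $L\ge k^{13/4}$. Then \eqref{eq:L} holds and $kM=o(\ln N)$. Use the test entries given by \eqref{eq:smoothconf} at level $\ell=0$. Their rows correspond to the points $\frac12+v/(4M)$, $1\le v\le M$. The Lagrange polynomials $\mathcal L_v$ of these points satisfy
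\[
\sum_v|\mathcal L_v(z)|\le\frac{(24M)^{M-1}}{(M-1)!}\le66^M,\qquad|z|\le2 .
\]
Let $\delta=66^{-M}/4$ and $\beta=\frac12+\delta\sum_v\omega_v\mathcal L_v$, with $\omega_v$ independent and uniform on $[0,1]$. Every sample obeys the required bound on the disk. Since $(\delta\eta/44)^k=e^{-O(kM)}=N^{-o(1)}$, Theorem~\ref{thm:count} applies. Some sample therefore has $F(\mbf K)>k/2$.
\end{proof}

\begin{remark}
In the format of \cite{JZW} the right factor is constant, so the term $RS\,\mathcal T^3h$ in (a) is absent and $R\ge c\ln N$ without tameness. The right factors are thus essential for the savings on the whole matrix in Theorem~\ref{thm:upper}. We do not know whether expansions that are not tame can use $o(\sqrt{\log N})$ transforms for nonconstant analytic orders.
\end{remark}

\section{The optimal cost of the divide-and-conquer solver}

On a dyadic interval $I$, the DAC solver first solves for the left half of the unknowns. It then updates the right-hand side of the other half, using $\mbf B_I$ and one subdiagonal entry, and solves for that half. Systems of size two are solved directly.

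Suppose that each $\mbf B_I$ is replaced by an accurate $(R_I,S_I)$-expansion. Every row meets at most one block per level, so the resulting matrix satisfies $\|\mbf A-\tilde{\mbf A}\|_\infty\le N^{-p}\log_2N$. By Lemma~\ref{lem:stab}, the computed solution satisfies
\[
\|\mbf v-\tilde{\mbf v}\|_\infty\le CN^{-p}\log N\,\|\mbf f\|_\infty .
\]
Any $p>2$ thus preserves second-order accuracy of the collocation method whenever the exact system has it. Conversely, if the solution error is $o(N^{-p})\|\mbf f\|_\infty$ uniformly in $\mbf f$, then Lemma~\ref{lem:stab} forces every block expansion to be accurate.

We charge $n\log_2n$ for each transform on an interval of size $n$. The least possible cost of the transforms in one solve is then
\[
\mathcal W_N=\sum_IF(\mbf B_I)\,n\log_2n .
\]

\begin{theorem}\label{thm:dac}
\begin{enumerate}
\item[(a)] For every order, $\mathcal W_N=O(N\log^3N)$. For the rough random order, $\mathcal W_N=\Theta(N\log^3N)$ almost surely.
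\item[(b)] For every H\"older continuous order, $\mathcal W_N=O(N\log^2N\log\log N)$. For the $C^q$ order \eqref{eq:random}, $\mathcal W_N=\Theta(N\log^2N\log\log N)$ almost surely.
\item[(c)] For every real analytic order, $\mathcal W_N=\Theta(N\log^2N)$.
\end{enumerate}
Once the expansions and the transforms of their Toeplitz factors have been precomputed, the upper bounds hold for the total number of operations in a solve. The memory is $O(N\log^2N)$ in (a), and $O(N\log N\log\log N)$ in (b) and (c).
\end{theorem}

\begin{proof}
The interval sizes at each level sum to $N$. We have $\log_2n\le J$ at all levels, and $\log_2n\ge J/2$ when $\ell\le J/2$. Moreover,
\[
\sum_{\ell\le J/2}\Phi_\ell\asymp\sum_{\ell\le J}\Phi_\ell\asymp\ln N\ln\ln N,\qquad
\sum_{\ell\le J}\sqrt{\frac{\ln N}{\ell+1}}\le C\ln N .
\]
Summing Theorem~\ref{thm:upper} over all levels gives the three upper bounds. Summing Theorem~\ref{thm:lower} over $\ell\le J/2$ gives the lower bounds in (a) and (b). The lower bound in (c) follows from $F(\mbf B_I)\ge2$.

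The memory and the remaining arithmetic are both $O(\sum_IR_IS_In)$. The expansions of Theorem~\ref{thm:upper} have $R_IS_I\le C\ln N$ in (a), and $R_IS_I\le C\ln N/(\ell+1)$ in (b) and (c). Summation over the levels finishes the proof.
\end{proof}

\begin{remark}
Within this class of solvers, the factor $\log^3N$ in \cite{JZW} cannot be lowered for orders without regularity. For the $C^2$ orders of that paper it can be lowered to $\log^2N\log\log N$, and in the worst case no further. By Theorem~\ref{thm:upper}(b), the format of \cite{JZW} attains this cost once the Taylor expansion is centered at the corner of each block. For analytic orders, such as those in the experiments of \cite{JZW}, shared transforms bring the cost of a solve down to the $O(N\log^2N)$ of the constant-order DAC method.
\end{remark}

\end{document}
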